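\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{A Khintchine Theorem for Multivariate Log-concave Distributions and Convexly-contoured Densities That Are Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric unimodal random variable is a random linear function of a uniform point $\theta$ on the unit sphere of $\R^3$. We show that the same is true of every symmetric log-concave random vector, in every dimension $p$: it is distributed as $A\theta$ for a random $p\times3$ matrix $A$ independent of $\theta$. Multiplying such a vector by an independent $\chi_3$ variable therefore gives a mixture of centered, possibly singular, normal distributions. This extends an identity of Zhang, Brown, George and Zhao from the square to all symmetric convex bodies, and the number $3$ cannot be increased for any symmetric polytope. We find the mixing distribution explicitly for symmetric polytopes, and for even densities $e^{-V}$ where $V$ is $C^3$ with positive definite Hessian. Without symmetry, we show that two independent copies of any log-concave vector are the ends of a random diameter of a random ellipsoid of dimension at most three. When $V$ is $C^3$ with positive definite Hessian, the covariance matrix is exactly the expected inverse of the Hessian averaged over this ellipsoid. This identity implies the Cram\'er--Rao and Brascamp--Lieb bounds on the covariance, and it comes with an explicit positive definite Stein kernel.
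\end{abstract}

\section{Introduction}
By a classical theorem of \citet{khintchine1938}, a symmetric random variable is unimodal exactly when it is a scale mixture of uniform variables on $[-1,1]$. By a theorem of Archimedes, each coordinate of a uniform point $\theta$ on the sphere $S^2\subset\R^3$ is uniform on $[-1,1]$. A symmetric unimodal variable can thus be written as $A\theta$, where $A$ is a random row vector of length three independent of $\theta$. If the variable has a smooth density $f$, one may give $A$ the density
\begin{equation}\label{eq:oned}
-\frac{f'(|A|)}{2\pi|A|}.
\end{equation}
Now let $Y\sim\chi_3$ be independent of everything else. Since $Y\theta$ is standard normal in $\R^3$, the product $YA\theta$ is a mixture of normal variables.

\citet{zhang2014} found a bivariate instance of this phenomenon. Write $f(x_1,x_2|\rho)$ for the centered normal density with unit variances and correlation $\rho$, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. They proved that
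\begin{equation}\label{eq:square}
\int_{-1}^1\frac12 f(x_1,x_2|\rho)\,d\rho=\frac12\big(1-\Phi(\|x\|_\infty)\big).
\end{equation}
The right side is the density of $Y$ times a uniform point of the square $[-1,1]^2$, a Khintchine mixture of \citet{bryson1982}. So an average of elliptical contours can produce square contours. Zhang et al.\ asked whether the link between the two kinds of mixture survives in higher dimensions and for other distributions.

In this paper we show that neither the square nor the plane is special. Throughout, ``symmetric'' means invariant under $x\mapsto-x$, and a distribution is log-concave if it has a log-concave density on its affine hull. We prove that every symmetric log-concave vector $X\in\R^p$ satisfies
\begin{equation}\label{eq:main}
X\eqd A\theta
\end{equation}
for some random $p\times3$ matrix $A$ independent of $\theta$. Consequently $YX$ is a mixture of the normal distributions $N(0,AA^T)$. The sphere stays two-dimensional however large $p$ is. Section~2 gives the $p$-dimensional form of \eqref{eq:oned}, and Section~3 gives the general form of \eqref{eq:square}. Section~4 treats log-concave distributions that are not symmetric, and derives an exact covariance identity for smooth ones with positive definite Hessian.

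Earlier multivariate forms of Khintchine's theorem mix over rays \citep{olshen1970} or over all symmetric convex sets \citep{kanter1977}; see \citet{dj1988}. Linear images of $\theta$ have been used to build copulas \citep{devroye2015}. The closest result we know comes from convex geometry. \citet{lin2026} recently settled the Busemann--Petty problem for sections of dimensions two and three. They showed that for every norm on $\R^p$, $p\ge4$, the infinite measure $\|x\|^{3-p}dx$ is a superposition of Lebesgue measures on three-dimensional subspaces. Their weight, like ours, is the determinant of an averaged Hessian. Their theorem is what remains of \eqref{eq:main} for a uniform distribution after the scale is integrated out, and we recover it at the end of Section~3.

\section{The Spherical Mixture Integral}
Let $\E_\theta$ denote the average over $\theta\in S^2$. For a function $V:\R^p\to\R$ and a $p\times3$ matrix $A=(a_1,a_2,a_3)$, put
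\begin{equation}\label{eq:HW}
H(A)=\E_\theta\big[\nabla^2V(A\theta)\big],\qquad
W(A)=\E_\theta\big[V(A\theta)+(A\theta)^T\nabla V(A\theta)\big].
\end{equation}
Both are unchanged when $A$ is replaced by $AO$ with $O$ a $3\times3$ orthogonal matrix. A random matrix $A$ is called \emph{right-spherical} if $AO\eqd A$ for all such $O$. We begin with the basic integral.

\begin{thm}\label{thm:integral}
Let $V$ be even and $C^3$, with $V(x)\to\infty$ as $|x|\to\infty$. Suppose that $H(A)$ is positive definite for every $A$. Then for every $x\in\R^p$,
\begin{equation}\label{eq:integral}
\frac1{(2\pi)^p}\int_{\R^p}\int_{\R^p}\det H(x,a_2,a_3)\,e^{-W(x,a_2,a_3)}\,da_2\,da_3=e^{-V(x)}.
\end{equation}
In particular, if $e^{-V}$ is a probability density, then
\begin{equation}\label{eq:q}
q(A)=(2\pi)^{-p}\det H(A)\,e^{-W(A)}
\end{equation}
is the density of a right-spherical matrix whose first column has density $e^{-V}$.
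\end{thm}

The proof is given in Appendix~A. The hypotheses hold for every even $C^3$ function with positive definite Hessian. For the standard normal density, $H=I$ and $q$ is the density of $3p$ independent standard normal variables.

Convexity is not necessary. Suppose that $V(x)=\sum_jv_j(u_j^Tx)$ with $v_j$ even, and put $r_j=|A^Tu_j|$. Then $u_j^TA\theta$ is uniform on $[-r_j,r_j]$, so
\begin{equation}
\begin{split}
W(A)&=\sum_j\frac1{2r_j}\int_{-r_j}^{r_j}\big(tv_j(t)\big)'\,dt=\sum_jv_j(r_j),\\
H(A)&=\sum_j\frac{u_ju_j^T}{2r_j}\int_{-r_j}^{r_j}v_j''(t)\,dt=\sum_j\frac{v_j'(r_j)}{r_j}\,u_ju_j^T.
\end{split}
\end{equation}
The theorem therefore also covers, for example, a product of Student densities of linear forms that span $\R^p$. For $p=1$, the same calculation reduces \eqref{eq:q} to \eqref{eq:oned}.

Geometrically, \eqref{eq:integral} is an instance of the formula of \citet{dh1982}. The matrix $H$ defines a symplectic form in the variables $(a_2,a_3)$, the rotation of these two columns has Hamiltonian $W$, and its only fixed point is $a_2=a_3=0$. Archimedes' theorem makes $W$ equal to $V(x)$ at that point. The proof in Appendix~A follows this idea using only calculus.

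\section{Connection to the Khintchine Mixture and Convexly Contoured Distributions That Are Normal Mixtures}
For a symmetric convex body $K\subset\R^p$, let $|K|$ be its volume, $\|\cdot\|_K$ its norm, and $U_K$ a uniform point of $K$. Conditioning on $Y$ shows that the Khintchine mixture $YU_K$ has the density
\begin{equation}\label{eq:fK}
f_K(x)=\frac2{|K|}\int_{\|x\|_K}^\infty y^{2-p}\phi(y)\,dy,
\end{equation}
whose contours are the dilates of the boundary of $K$. A distribution is \emph{central convex unimodal} if it lies in the weakly closed convex hull of the distributions of the $U_K$. This class contains all symmetric log-concave distributions \citep{dj1988}.

\begin{thm}\label{thm:khintchine}
Let $X\in\R^p$ be symmetric and log-concave, or more generally central convex unimodal. Then there is a right-spherical $p\times3$ matrix $A$ such that $Ae\eqd X$ for every unit vector $e\in\R^3$. Hence $X\eqd A\theta$, and $YX$ is the mixture over $A$ of the distributions $N(0,AA^T)$.

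In particular, $f_K$ is the density of a mixture of centered normal distributions for every symmetric convex body $K$. In this case the ellipsoid $\{Aw:|w|\le1\}$ lies in $K$ almost surely.
\end{thm}

The proof is given in Appendix~B. For $p>3$ the normal components are singular, so the mixture is a mixture of measures. Other elliptical families are covered as well. For any independent $R\ge0$ we have $RX\eqd A(R\theta)$, so a suitable $R$ gives, for example, a mixture of multivariate $t$ distributions.

For polytopes there is a mixing distribution that closely resembles \eqref{eq:square}. Let
\[
K=\{x:|u_j^Tx|\le1,\ j=1,\dots,m\},
\]
where the $u_j$ are nonzero, pairwise non-parallel, and span $\R^p$. Call $B\subset\{1,\dots,m\}$ a basis if $(u_j)_{j\in B}$ is a basis of $\R^p$, and put $D_B=|\det(u_j)_{j\in B}|$. Define a random $p\times3$ matrix $A_B$ by requiring the vectors $A_B^Tu_j$, $j\in B$, to be independent and uniform on $S^2$. Let $F_B$ be the event that $|A_B^Tu_k|\le1$ for all $k\notin B$.

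\begin{thm}\label{thm:polytope}
For such a polytope $K$, the measure
\begin{equation}\label{eq:nu}
\nu_K(\cdot)=\frac{2^p}{|K|}\sum_B\frac1{D_B}\,\mathrm P\big(\{A_B\in\cdot\,\}\cap F_B\big)
\end{equation}
is a probability distribution, and $A\sim\nu_K$ satisfies Theorem~\ref{thm:khintchine} for $X=U_K$.
\end{thm}

The proof is given in Appendix~C. In Bayesian terms, $f_K$ is the marginal density under the following prior on the covariance matrix. Choose a basis $B$ with probability proportional to $1/D_B$. Give the variables $u_j^TX$, $j\in B$, unit variances, and take as their correlations the inner products of independent uniform points of $S^2$. Then condition the whole experiment on no other $u_k^TX$ having variance greater than one.

When $p=2$, the one correlation is uniform on $[-1,1]$. Let $I_{ij}$ be the set of $\rho\in[-1,1]$ such that $\alpha^2+\beta^2+2\alpha\beta\rho\le1$ whenever some $u_k$ equals $\alpha u_i+\beta u_j$. Equating densities, which are continuous, gives
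\begin{equation}\label{eq:polygon}
\sum_{i<j}\int_{I_{ij}}f(u_i^Tx,u_j^Tx|\rho)\,d\rho=1-\Phi\big(\max_j|u_j^Tx|\big).
\end{equation}
For the square this is \eqref{eq:square}. For the hexagon it says that if $x_1+x_2+x_3=0$, then
\[
\sum_{i<j}\int_{-1}^{-1/2}f(x_i,x_j|\rho)\,d\rho=1-\Phi\big(\max_i|x_i|\big).
\]
For the hypercube there is one basis and no conditioning. The resulting prior differs from the uniform prior on correlation matrices when $p\ge3$, as it must. Indeed, $\E(X_1^2X_2^2)=5/3$ under $f_K$ forces $\E\rho_{12}^2=1/3$, while the uniform prior gives $1/(p+1)$ \citep{joe2006}.

The proof of Theorem~\ref{thm:polytope} rests on a sum over bases that does not depend on certain radii. Sums of this kind are known for branched polymers \citep{brydges2003,kenyon2009,meszaros2013}. Expanding a Laplace transform in minors to pass from one to three degrees of freedom is also the device of \citet{royen2014}.

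We next show that Theorem~\ref{thm:khintchine} has the right number of degrees of freedom, and that it does not follow from the unimodality of one-dimensional projections.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $K$ be a symmetric convex polytope with nonempty interior, let $d>0$, and let $Y_d\sim\chi_d$ be independent of $U_K$. Then $Y_dU_K$ is a mixture of centered normal distributions if and only if $d\le3$.
\item[(b)] There is a symmetric $X\in\R^2$ such that every $u^TX$ is unimodal, and hence every $u^T(YX)$ is a normal scale mixture, but $YX$ is not a mixture of centered normal distributions.
\end{enumerate}
\end{prop}

The proof is given in Appendix~D.

Finally, we recover the theorem of \citet{lin2026}. Let $p\ge4$ and $X=U_K$. For measurable $g\ge0$, polar coordinates in $\R^3$ give
\begin{equation}\label{eq:BP}
\E\int_{\R^3}g(Aw)\,dw=4\pi\int_0^\infty r^2\,\E g(rU_K)\,dr=\frac{4\pi}{(p-3)|K|}\int_{\R^p}g(x)\|x\|_K^{3-p}\,dx.
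\end{equation}
This is finite for $g=1_K$, so $A$ has rank three almost surely. Suppose that every three-dimensional central section of a convex body $L$ has at least the volume of the corresponding section of $K$. Applying \eqref{eq:BP} to $1_L$ and $1_K$, and noting that $\|x\|_K^{3-p}\ge1$ exactly on $K$, we get
\[
|L|-|K|\ge\int(1_L-1_K)(x)\,\|x\|_K^{3-p}\,dx\ge0.
\]

\section{Log-concave Distributions without Symmetry and an Exact Covariance Identity}
Given the midpoint of two independent copies of a log-concave vector, their difference is symmetric and log-concave. This lets us drop the symmetry assumption by allowing the ellipsoid a random center. Write $H(c,A)$ and $W(c,A)$ for the functions \eqref{eq:HW} formed from $V(c+\cdot)$. Thus
\[
H(c,A)=\E_\theta\big[\nabla^2V(c+A\theta)\big].
\]
Call a log-concave distribution \emph{regular} if it has a density $e^{-V}$ on $\R^p$ where $V$ is $C^3$ and has a positive definite Hessian everywhere.

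\begin{thm}\label{thm:twopoint}
Let $\mu$ be any log-concave distribution on $\R^p$. There are a random vector $C$ and a random $p\times3$ matrix $A$, with $(C,AO)\eqd(C,A)$ for all orthogonal $O$, such that for every unit vector $e\in\R^3$,
\[
C+Ae\quad\text{and}\quad C-Ae\quad\text{are independent with distribution }\mu.
\]
The ellipsoid $\{C+Aw:|w|\le1\}$ lies in the support of $\mu$ almost surely. If $\mu$ is regular, one may take $(C,A)$ to have the density
\begin{equation}\label{eq:q2}
(2/\pi)^p\det H(c,A)\,e^{-2W(c,A)}.
\end{equation}
\end{thm}

The proof is given in Appendix~B. The density \eqref{eq:q2} allows an exact integration by parts, which yields the next result.

\begin{thm}\label{thm:cov}
Let $\mu$ be regular and let $(C,A)$ have the density \eqref{eq:q2}. Put $X=C+a_1\sim\mu$ and $H=H(C,A)$. Then
\begin{equation}\label{eq:cov}
\Cov(X)=\E\big[H^{-1}\big].
\end{equation}
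Moreover, for every $C^1$ function $g$ with bounded gradient,
\begin{align}
\E\big[(X-\E X)\,g(X)\big]&=\E\big[H^{-1}\nabla g(X)\big],\label{eq:stein}\\
\Var g(X)&\le\E\big[\nabla g(X)^TH^{-1}\nabla g(X)\big].\label{eq:poincare}
\end{align}
Equality holds in \eqref{eq:poincare} for all linear $g$.
\end{thm}

The proof is given in Appendix~E. In the location family generated by $\mu$, the matrix $\nabla^2V(X)$ is the observed information, and $H$ is its average over the random ellipsoid. Matrix inversion is convex. So when the expectations are finite, Jensen's inequality on either side of \eqref{eq:cov} gives
\[
\big(\E\nabla^2V(X)\big)^{-1}\preceq\Cov(X)\preceq\E\big[\nabla^2V(X)^{-1}\big].
\]
These are the Cram\'er--Rao bound and the covariance bound of \citet{brascamp1976}. The first averages the information completely before inverting it, and the second does not average it at all. Averaging over the ellipsoid gives equality. The exact representation of \citet{helffer1994} inverts a differential operator, whereas \eqref{eq:cov} inverts a $p\times p$ matrix.

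Equation \eqref{eq:stein} says that $\tau(x)=\E[H^{-1}|X=x]$ is a symmetric positive definite Stein kernel for $\mu$. With $\adj H=(\det H)H^{-1}$, it is given for almost every $x$ by
\begin{equation}
\tau(x)=(2/\pi)^p\,e^{V(x)}\int_{\R^{p\times3}}\adj H(x-a_1,A)\,e^{-2W(x-a_1,A)}\,dA.
\end{equation}
\citet{fathi2019} constructed a positive Stein kernel, with an inequality of the form \eqref{eq:poincare}, from the solution of a Monge--Amp\`ere equation. Here the kernel is an explicit integral.

Moving around the sphere also produces couplings. Following \citet{brenier1989}, call a random absolutely continuous path $\gamma:[0,1]\to\R^p$ a \emph{$\mu$-flow} if $\gamma(t)\sim\mu$ for every $t$. Its \emph{action} is $\E\int_0^1|\gamma'(t)|^2dt$.

\begin{cor}\label{cor:coupling}
\begin{enumerate}
\item[(a)] Let $\mu$ be central convex unimodal, and let $w_1,\dots,w_n>0$ satisfy $2\max_iw_i\le\sum_iw_i$. Then there are $X_1,\dots,X_n$, each with distribution $\mu$, such that $\sum_iw_iX_i=0$ almost surely.
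\item[(b)] Let $\mu$ be log-concave, and let $\sigma^2$ be the trace of its covariance matrix. Every coupling of $\mu$ with itself is the distribution of $(\gamma(0),\gamma(1))$ for a $\mu$-flow of action $2\pi^2\sigma^2$. If $\mu$ is also symmetric, the least action of a $\mu$-flow with $\gamma(1)=-\gamma(0)$ is exactly $\pi^2\sigma^2$.
\end{enumerate}
\end{cor}

The proof is given in Appendix~F. By (a), three uniform points of any symmetric convex body can be coupled so that their sum is zero. The univariate case with equal weights is due to \citet{ruschendorf2002}. For a uniform distribution, (b) concerns Brenier's generalized incompressible flows. It solves his least action problem for the map $x\mapsto-x$, familiar from the interval and the disc, in every symmetric convex container.

\section{Discussion: Which Other Distributions Are Mixtures of Spheres?}
We have shown that the Khintchine mixture of every symmetric convex body is a normal mixture. The reason is that a two-dimensional sphere suffices to generate all symmetric log-concave distributions. The class of distributions of the form $A\theta$ contains the central convex unimodal ones. By Proposition~\ref{prop:sharp}, already in the plane it is strictly smaller than the class of symmetric distributions with unimodal projections. We do not have an intrinsic description of it.

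The largest admissible number of degrees of freedom is $3$ for a polytope, while for an ellipsoid $Y_{p+2}U_K$ is itself normal. It would be interesting to determine this number for other smooth bodies. We also do not know whether $(a_2,a_3)$ can be sampled efficiently from \eqref{eq:q} given $a_1$. If so, the move from $a_1$ to $a_1\cos t+a_2\sin t$ would give a Markov chain that preserves $e^{-V}$ and needs no rejection step.

\appendix
\section{Proof of Theorem~\ref{thm:integral}}
The argument has four steps:
\begin{enumerate}
\item To derive differential identities for $H$ and $W$.
\item To show that, for fixed $x$, the function $W(x,\cdot,\cdot)$ has minimum $V(x)$ and compact sublevel sets.
\item To construct a vector field whose divergence is $p\det H$.
\item To use this field to shrink the integral to the minimum point.
\end{enumerate}
Write $\partial_{i\alpha}$ for the derivative in the $i$th entry of the column $a_\alpha$.

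\medskip\noindent\textbf{Step 1.} Fix $i$ and put $g(w)=(\partial_iV)(Aw)$ for $w\in\R^3$. Differentiating \eqref{eq:HW} gives
\[
\partial_{i\alpha}W=\E_\theta\big[2\theta_\alpha g(\theta)+\theta_\alpha\,\theta^T\nabla g(\theta)\big].
\]
The spherical Laplacian of $\theta_\alpha$ is $-2\theta_\alpha$, so integration by parts on $S^2$ gives
\[
\E_\theta\big[\partial_\alpha g(\theta)-\theta_\alpha\,\theta^T\nabla g(\theta)\big]=2\,\E_\theta\big[\theta_\alpha g(\theta)\big].
\]
Hence $\partial_{i\alpha}W=\E_\theta[\partial_\alpha g(\theta)]$, that is,
\begin{equation}\label{eq:grad}
\nabla_{a_\alpha}W=Ha_\alpha.
\end{equation}
Next,
\begin{equation}\label{eq:sym}
\partial_{k\alpha}H_{ij}=\E_\theta\big[\theta_\alpha\,(\partial_i\partial_j\partial_kV)(A\theta)\big]\quad\text{is symmetric in }i,j,k.
\end{equation}
Let $H^{ij}$ be the entries of $H^{-1}$. For each $j$ and $\alpha$,
\begin{equation}\label{eq:piola}
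\sum_i\partial_{i\alpha}(\adj H)_{ij}=\det H\sum_{i,k,l}\big(H^{kl}H^{ij}-H^{ik}H^{lj}\big)\,\partial_{i\alpha}H_{kl}=0.
\end{equation}
The last equality follows from \eqref{eq:sym} by exchanging $i$ and $l$ in the second term.

\medskip\noindent\textbf{Step 2.} Since $\theta_1$ is uniform on $[-1,1]$ and $V$ is even,
\[
W(x,0,0)=\frac12\int_{-1}^1\frac{d}{dt}\big(tV(tx)\big)\,dt=\frac{V(x)+V(-x)}2=V(x).
\]
Fix $x$ and write $y=(a_2,a_3)\in\R^{2p}$. Put
\[
h(y)=H(x,a_2,a_3),\qquad w(y)=W(x,a_2,a_3)-V(x).
\]
From now on $\alpha$ ranges over $\{2,3\}$. By \eqref{eq:grad},
\begin{equation}\label{eq:w}
w(y)=\sum_\alpha a_\alpha^Tb_\alpha(y),\qquad\text{where}\quad b_\alpha(y)=\int_0^1s\,h(sy)\,a_\alpha\,ds.
\end{equation}
Thus $w(y)>0$ for $y\ne0$, and as $y\to0$,
\begin{equation}\label{eq:taylor}
w(y)=\frac12\sum_\alpha a_\alpha^Th(0)a_\alpha+o(|y|^2).
\end{equation}
Since $x$ was arbitrary, $W(A)\ge V(a_1)$ for every $A$. By orthogonal invariance, $W(A)\ge\max\{V(a_1),V(a_2),V(a_3)\}$. So $W(A)\to\infty$ as $A\to\infty$, and the sublevel sets of $w$ are compact.

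\medskip\noindent\textbf{Step 3.} Let $b_{j\alpha}$ be the $j$th entry of $b_\alpha$. By \eqref{eq:sym},
\begin{equation}\label{eq:db}
\begin{split}
\sum_\alpha\partial_{i\alpha}b_{j\alpha}(y)
&=\int_0^1\Big(2s\,h_{ij}(sy)+s^2\sum_{\alpha,k}(\partial_{i\alpha}h_{jk})(sy)\,A_{k\alpha}\Big)ds\\
&=\int_0^1\frac d{ds}\big(s^2h_{ij}(sy)\big)\,ds=h_{ij}(y).
\end{split}
\end{equation}
Consider the $C^1$ vector field $Z=\big((\adj h)b_2,(\adj h)b_3\big)$ on $\R^{2p}$. By \eqref{eq:piola} and \eqref{eq:db},
\[
\dv Z=\tr\big((\adj h)h\big)=p\det h.
\]
By \eqref{eq:grad} and \eqref{eq:w},
\[
Z^T\nabla w=\sum_\alpha b_\alpha^T(\adj h)\,h\,a_\alpha=w\det h.
\]

\medskip\noindent\textbf{Step 4.} Let $\psi$ be a $C^1$ function on $[0,\infty)$ with compact support. For $\lambda>0$ put
\[
I(\lambda)=\lambda^p\int_{\R^{2p}}\psi(\lambda w)\det h\,dy.
\]
The integrand has compact support by Step~2. By Step~3,
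\[
I'(\lambda)=\lambda^{p-1}\int\big(p\,\psi(\lambda w)+\lambda w\,\psi'(\lambda w)\big)\det h\,dy
=\lambda^{p-1}\int\dv\big(\psi(\lambda w)Z\big)\,dy=0.
\]
A change of variables gives
\[
I(\lambda)=\int\psi\big(\lambda w(y/\sqrt\lambda)\big)\det h(y/\sqrt\lambda)\,dy.
\]
By Step~2, there is $\delta>0$ such that $w(y)\ge\delta\min\{|y|^2,1\}$ for all $y$. For large $\lambda$ the last integrand is therefore uniformly bounded and supported in a fixed ball. Letting $\lambda\to\infty$ and using \eqref{eq:taylor}, we obtain
\[
I(1)=\det h(0)\int\psi\Big(\frac12\sum_\alpha a_\alpha^Th(0)a_\alpha\Big)dy=\int_{\R^{2p}}\psi\big(|y|^2/2\big)\,dy.
\]
Finally let nonnegative functions $\psi$ increase to $e^{-s}$. Monotone convergence gives $\int e^{-w}\det h\,dy=(2\pi)^p$, which is \eqref{eq:integral}.

\section{Proofs of Theorems~\ref{thm:khintchine} and~\ref{thm:twopoint}}
\textbf{Approximation.} Let $\mu$ be log-concave. Let $\mu_n$ have density proportional to $e^{-|x|^2/n}$ times the density of $\mu*N(0,I/n)$. The latter density is smooth and positive, and it is log-concave by \citet{prekopa1973}. Hence $\mu_n$ is regular. Also $\mu_n\to\mu$ weakly, and $\mu_n$ is symmetric if $\mu$ is.

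\medskip\noindent\textbf{Theorem~\ref{thm:khintchine}.} Let $\mathcal A$ be the set of distributions of first columns of right-spherical $p\times3$ matrices. It is clearly convex. It is also weakly closed. Indeed, the three columns have the same distribution, so if the first columns converge in distribution, the matrices are tight. Any subsequential limit is right-spherical.

By Theorem~\ref{thm:integral}, $\mathcal A$ contains every symmetric regular distribution. It therefore contains every symmetric log-concave distribution, in particular that of each $U_K$. It then contains every central convex unimodal distribution.

If $A$ is right-spherical with $a_1\eqd X$, then $Ae\eqd X$ for every unit vector $e$. So $A\theta\eqd X$ for an independent $\theta$, and $YX\eqd A(Y\theta)$ with $Y\theta\sim N(0,I_3)$. If $X=U_K$, then almost surely $Ae\in K$ for all $e$ in a countable dense subset of $S^2$. Since $K$ is closed and convex, it contains the whole ellipsoid.

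\medskip\noindent\textbf{Theorem~\ref{thm:twopoint}.} First let $\mu$ be regular. For fixed $c$, the function $u\mapsto V(c+u)+V(c-u)$ is even and $C^3$ with positive definite Hessian. Since $\theta\eqd-\theta$, the functions \eqref{eq:HW} formed from it are $2H(c,A)$ and $2W(c,A)$. By Theorem~\ref{thm:integral}, integrating \eqref{eq:q2} over $a_2$ and $a_3$ gives
\[
2^p\,e^{-V(c+a_1)-V(c-a_1)}.
\]
This is the density of $\big((X+X')/2,(X-X')/2\big)$ for independent $X,X'\sim\mu$. So \eqref{eq:q2} is a probability density under which $C+a_1$ and $C-a_1$ are independent with distribution $\mu$. It is invariant under $A\mapsto AO$, which gives the claim for every $e$.

For general $\mu$, take such a pair $(C_n,A_n)$ for each $\mu_n$. The vectors $C_n\pm A_ne$ have distribution $\mu_n$ for each of the three coordinate vectors $e$, so the pairs are tight. Any subsequential limit has the required invariance and joint distributions. The statement about the support follows as above, since the support of $\mu$ is closed and convex.

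\section{Proof of Theorem~\ref{thm:polytope}}
For $r\in(0,\infty)^m$ and a basis $B$, define $z_B\in\mathbb C^p$ by
\[
u_j^Tz_B=\sqrt{r_j}\,e^{i\omega_j},\qquad j\in B,
\]
where the $\omega_j$ are independent and uniform on $[0,2\pi)$. Put
\[
S(r)=\sum_B\mathrm P\big(|u_k^Tz_B|^2\le r_k\text{ for all }k\notin B\big).
\]
We show that $S=1$ almost everywhere, then that $S=1$ everywhere, and then deduce the theorem.

\medskip\noindent\textbf{Step 1.} Let $\lambda\in(0,\infty)^m$ and $M=\sum_j\lambda_ju_ju_j^T$. We compute the Laplace transform of the term of $S$ indexed by $B$. Integrating over $r_k$, $k\notin B$, gives the factors $\lambda_k^{-1}\exp(-\lambda_k|u_k^Tz_B|^2)$. For $\zeta=\sqrt r\,e^{i\omega}$, the measure $dr\,d\omega/(2\pi)$ is $1/\pi$ times planar Lebesgue measure. The map $z\mapsto(u_j^Tz)_{j\in B}$ has real Jacobian $D_B^2$. The transform of this term is therefore
\[
\frac{D_B^2}{\prod_{k\notin B}\lambda_k}\cdot\frac1{\pi^p}\int_{\mathbb C^p}\exp\Big(-\sum_{j=1}^m\lambda_j|u_j^Tz|^2\Big)dz
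=\frac{D_B^2\prod_{j\in B}\lambda_j}{\lambda_1\cdots\lambda_m\,\det M}.
\]
By the Cauchy--Binet formula, $\sum_BD_B^2\prod_{j\in B}\lambda_j=\det M$. So the bounded function $S$ has Laplace transform $1/(\lambda_1\cdots\lambda_m)$, and $S=1$ almost everywhere.

\medskip\noindent\textbf{Step 2.} Let $k\notin B$. Since no two of the $u_j$ are parallel, $u_k$ has at least two nonzero coordinates in the basis $B$. Thus, for some $j\in B$,
\[
u_k^Tz_B=\beta e^{i\omega_j}+\xi,
\]
where $\beta\ne0$ and $\xi$ is independent of $\omega_j$. Also $\xi\ne0$ almost surely, because $\xi$ contains another independent uniform phase with a nonzero coefficient. It follows that $|u_k^Tz_B|$ has no atoms. By dominated convergence $S$ is continuous, so $S=1$ on all of $(0,\infty)^m$.

\medskip\noindent\textbf{Step 3.} Write $A_B=(x,a_2,a_3)$ and $z=a_2+ia_3$. By Archimedes' theorem, $x$ is uniform on the parallelepiped $\{x:|u_j^Tx|\le1,\ j\in B\}$. This set contains $K$ and has volume $2^p/D_B$. Put $r_j(x)=1-(u_j^Tx)^2$. Given $x$, the vector $z$ is distributed as $z_B$ with $r_j=r_j(x)$ for $j\in B$, and
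\[
F_B=\big\{|u_k^Tz|^2\le r_k(x)\text{ for all }k\notin B\big\}.
\]
This event is impossible when $x\notin K$. Hence, under $\nu_K$, the first column has density zero outside $K$ and density $S(r(x))/|K|=1/|K|$ in the interior of $K$. In particular $\nu_K$ has total mass one. Finally, each $A_B$ is right-spherical and $F_B$ depends only on $A_BA_B^T$, so $\nu_K$ is right-spherical.

\section{Proof of Proposition~\ref{prop:sharp}}
\textbf{Part (a).} For $d<3$ we have $Y_d\eqd Y\sqrt\beta$ with an independent $\beta\sim\mathrm{Beta}(d/2,(3-d)/2)$. So Theorem~\ref{thm:khintchine} covers all $d\le3$.

Let $d>3$. Choose $u$ so that $F=K\cap\{u^Tx=1\}$ is a facet, and put $T=u^TU_K\in[-1,1]$. Each section of $K$ parallel to $F$ contains a translate of $F/2$ or of $-F/2$. The density of $T$ is thus bounded below on $[-1,1]$, and $\delta/n\le\E T^{2n}\le1$ for some $\delta>0$ and all $n\ge1$.

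Suppose that $Y_dU_K$ is a mixture of distributions $N(0,\Sigma)$, and put $s=u^T\Sigma u$. Comparing moments gives
\[
\E s^n=\E T^{2n}\cdot\frac{\Gamma(n+d/2)\,\Gamma(1/2)}{\Gamma(d/2)\,\Gamma(n+1/2)}.
\]
This lies between positive multiples of $n^{(d-3)/2}$ and $n^{(d-1)/2}$. The upper bound forces $s\le1$ almost surely, while the lower bound gives $\E s^n\to\infty$. This is a contradiction.

\medskip\noindent\textbf{Part (b).} Let $P_2$ and $P_4$ be the Legendre polynomials and let $\varepsilon=1/25$. Let $X$ have the density
\[
g(x_1,x_2)=\tfrac14\big(1-\varepsilon P_4(x_1)P_2(x_2)\big)\quad\text{on }[-1,1]^2.
\]
Its marginals are uniform, and it is even in each variable. It suffices to check that $X_1+bX_2$ and $bX_1+X_2$ are unimodal for $0<b\le1$. For $0<t<1+b$, the density of $X_1+bX_2$ is the continuous function
\[
k(t)=\int_{\max\{-1,(t-1)/b\}}^1g(t-by,y)\,dy.
\]
For $0<t<1-b$, orthogonality gives
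\[
4k'(t)=-\varepsilon\int_{-1}^1P_4'(t-by)P_2(y)\,dy=-14\,\varepsilon b^2t\le0.
\]
For $1-b<t<1+b$, we use $|P_2|,|P_4|\le1$ and $|P_2'|,|P_4'|\le10$ on $[-1,1]$ to get
\[
4k'(t)\le20\varepsilon-(1-\varepsilon)/b<0.
\]
For $bX_1+X_2$ the second estimate is the same, and the first derivative is zero because $P_4$ is orthogonal to linear functions. So all projections are unimodal.

Suppose that $Z=YX$ is a mixture of distributions $N(0,\Sigma)$. Each $Z_i$ is standard normal, so $\E\Sigma_{ii}=\E\Sigma_{ii}^2=1$, and $\Sigma_{ii}=1$ almost surely. Every centered normal pair with unit variances satisfies
\[
\E\big[(Z_1^4-6Z_1^2+3)Z_2^2\big]=0,
\]
because $\E[Z_2^2|Z_1]$ is a polynomial of degree at most two. On the other hand, using $\E Y^2=3$, $\E Y^4=15$ and $\E Y^6=105$, the same expectation for $Z=YX$ equals
\[
\frac13\Big(\frac{105}5-\frac{6\cdot15}3+9\Big)-\varepsilon\cdot105\cdot\frac8{315}\cdot\frac2{15}=-\frac{16\varepsilon}{45}\ne0.
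\]
This contradiction completes the proof.

\section{Proof of Theorem~\ref{thm:cov}}
\textbf{Step 1.} Choose continuous functions $\kappa_n:\R\to[0,1]$ that vanish for large arguments and increase to $1$. Put
\[
\psi_n(s)=\int_s^\infty2e^{-2t}\kappa_n(t)\,dt.
\]
Then $\psi_n(s)\uparrow e^{-2s}$ and $-\psi_n'(s)\uparrow2e^{-2s}$.

Fix $c$, an index $\alpha\in\{1,2,3\}$, and the two columns other than $a_\alpha$. Apply Appendix~A to $V(c+u)+V(c-u)$. It shows that \eqref{eq:grad} and \eqref{eq:piola} hold for $H(c,\cdot)$ and $W(c,\cdot)$, and that $\psi_n(W)$ has compact support in $a_\alpha$. Let $F$ be a $C^1$ function of $a_\alpha$. Integrating the divergence of each column of $F\,\psi_n(W)\adj H$ gives
\begin{equation}\label{eq:ibp}
\int H^{-1}\nabla F\;\psi_n(W)\det H\,da_\alpha=-\int a_\alpha F\;\psi_n'(W)\det H\,da_\alpha.
\end{equation}

\medskip\noindent\textbf{Step 2.} Take $\alpha\in\{2,3\}$, and let $\eta\in\R^p$ be any measurable function of $(c,a_1)$. Put $F=\eta^Ta_\alpha$ in \eqref{eq:ibp} and multiply on the left by $\eta^T$. Both sides become integrals of nonnegative functions that increase with $n$. Integrating over the remaining variables and using monotone convergence, we get
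\begin{equation}\label{eq:ward}
\E\big[\eta^TH^{-1}\eta\big]=2\,\E\big[(\eta^Ta_\alpha)^2\big],\qquad\alpha=2,3.
\end{equation}
Now $a_\alpha\eqd a_1=(X-X')/2$, where $X'=C-a_1$ is an independent copy of $X$. For constant $\eta$, the right side of \eqref{eq:ward} is therefore $\eta^T\Cov(X)\eta$, which is finite by log-concavity. This proves that $H^{-1}$ is integrable and that \eqref{eq:cov} holds.

\medskip\noindent\textbf{Step 3.} Take $\alpha=1$ and $F=g(c+a_1)$ in \eqref{eq:ibp}. Both $H^{-1}\nabla g(X)$ and $a_1g(X)$ are integrable, since $\nabla g$ is bounded. Integrating over the remaining variables and using dominated convergence, we get
\[
\E\big[H^{-1}\nabla g(X)\big]=\E\big[(X-X')g(X)\big]=\E\big[(X-\E X)g(X)\big].
\]
This is \eqref{eq:stein}.

\medskip\noindent\textbf{Step 4.} The last step is in the spirit of the Gaussian rotation argument of Maurey and Pisier \citep{pisier1986}. Given $(C,A)$, put $G(\theta)=g(C+A\theta)$. The Poincar\'e inequality on $S^2$ states that $\Var_\theta G\le\frac12\E_\theta|\nabla_SG|^2$, where $\nabla_S$ is the spherical gradient. By Theorem~\ref{thm:twopoint},
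\[
\Var g(X)=\frac12\,\E\big[(G(\theta)-G(-\theta))^2\big]\le2\,\E\big[\Var_\theta G\big]\le\E\big|\nabla_SG(\theta)\big|^2.
\]
By orthogonal invariance we may evaluate the last expectation at $\theta=(1,0,0)$. There
\[
|\nabla_SG|^2=\big(\nabla g(X)^Ta_2\big)^2+\big(\nabla g(X)^Ta_3\big)^2.
\]
Now \eqref{eq:ward} with $\eta=\nabla g(X)$ gives \eqref{eq:poincare}. Equality for linear $g$ is \eqref{eq:cov}.

\section{Proof of Corollary~\ref{cor:coupling}}
\textbf{Part (a).} The condition on the weights says that they are the side lengths of a possibly degenerate polygon. So there are unit vectors $e_1,\dots,e_n\in\R^3$ with $\sum_iw_ie_i=0$. Put $X_i=Ae_i$, with $A$ from Theorem~\ref{thm:khintchine}.

\medskip\noindent\textbf{Part (b).} Take $(C,A)$ from Theorem~\ref{thm:twopoint}. The path
\[
C+a_1\cos2\pi t+a_2\sin2\pi t,\qquad0\le t\le1/2,
\]
has distribution $\mu$ at every time, and its endpoints are independent. Its mean squared speed is $4\pi^2\E|a_1|^2=2\pi^2\sigma^2$. Given a coupling $(X,X')$, let $X''\sim\mu$ be independent of it. Use the conditional distribution of the above path given its endpoints to join $X$ to $X''$, and then $X''$ to $X'$. The result is a $\mu$-flow of action $2\pi^2\sigma^2$.

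If $\mu$ is symmetric, take $A$ from Theorem~\ref{thm:khintchine}. Then $\gamma(t)=a_1\cos\pi t+a_2\sin\pi t$ is a $\mu$-flow with $\gamma(1)=-\gamma(0)$ and action $\pi^2\sigma^2$. Conversely, any path with $\gamma(1)=-\gamma(0)$ extends by $\gamma(t+1)=-\gamma(t)$ to a function of period $2$ and mean zero. Wirtinger's inequality then gives $\int_0^1|\gamma'|^2\ge\pi^2\int_0^1|\gamma|^2$. For a $\mu$-flow, the right side has expectation $\pi^2\sigma^2$.

\begin{thebibliography}{99}

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
Brascamp, H. J., and Lieb, E. H. (1976), ``On Extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation,'' \emph{Journal of Functional Analysis}, 22, 366--389.

\bibitem[Brenier(1989)]{brenier1989}
Brenier, Y. (1989), ``The Least Action Principle and the Related Concept of Generalized Flows for Incompressible Perfect Fluids,'' \emph{Journal of the American Mathematical Society}, 2, 225--255.

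\bibitem[Brydges and Imbrie(2003)]{brydges2003}
Brydges, D. C., and Imbrie, J. Z. (2003), ``Branched Polymers and Dimensional Reduction,'' \emph{Annals of Mathematics}, 158, 1019--1039.

\bibitem[Bryson and Johnson(1982)]{bryson1982}
Bryson, M. C., and Johnson, M. E. (1982), ``Constructing and Simulating Multivariate Distributions Using Khintchine's Theorem,'' \emph{Journal of Statistical Computation and Simulation}, 16, 129--137.

\bibitem[Devroye and Letac(2015)]{devroye2015}
Devroye, L., and Letac, G. (2015), ``Copulas With Prescribed Correlation Matrix,'' in \emph{S\'eminaire de Probabilit\'es XLVII}, Springer, pp.\ 585--601.

\bibitem[Dharmadhikari and Joag-Dev(1988)]{dj1988}
Dharmadhikari, S., and Joag-Dev, K. (1988), \emph{Unimodality, Convexity, and Applications}, Academic Press.

\bibitem[Duistermaat and Heckman(1982)]{dh1982}
Duistermaat, J. J., and Heckman, G. J. (1982), ``On the Variation in the Cohomology of the Symplectic Form of the Reduced Phase Space,'' \emph{Inventiones Mathematicae}, 69, 259--268.

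\bibitem[Fathi(2019)]{fathi2019}
Fathi, M. (2019), ``Stein Kernels and Moment Maps,'' \emph{The Annals of Probability}, 47, 2172--2185.

\bibitem[Helffer and Sj\"ostrand(1994)]{helffer1994}
Helffer, B., and Sj\"ostrand, J. (1994), ``On the Correlation for Kac-Like Models in the Convex Case,'' \emph{Journal of Statistical Physics}, 74, 349--409.

\bibitem[Joe(2006)]{joe2006}
Joe, H. (2006), ``Generating Random Correlation Matrices Based on Partial Correlations,'' \emph{Journal of Multivariate Analysis}, 97, 2177--2189.

\bibitem[Kanter(1977)]{kanter1977}
Kanter, M. (1977), ``Unimodality and Dominance for Symmetric Random Vectors,'' \emph{Transactions of the American Mathematical Society}, 229, 65--85.

\bibitem[Kenyon and Winkler(2009)]{kenyon2009}
Kenyon, R., and Winkler, P. (2009), ``Branched Polymers,'' \emph{American Mathematical Monthly}, 116, 612--628.

\bibitem[Khintchine(1938)]{khintchine1938}
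Khintchine, A. Y. (1938), ``On Unimodal Distributions,'' \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.}, 2, 1--7.

\bibitem[Lin et~al.(2026)]{lin2026}
Lin, C., Liu, Y.-D., and Xiong, G. (2026), ``An Affirmative Solution to the Generalized Busemann--Petty Problem With Subspace Dimensions 2 and 3,'' arXiv:2608.05621.

\bibitem[M\'esz\'aros and Postnikov(2013)]{meszaros2013}
M\'esz\'aros, K., and Postnikov, A. (2013), ``Branched Polymers and Hyperplane Arrangements,'' \emph{Discrete and Computational Geometry}, 50, 22--38.

\bibitem[Olshen and Savage(1970)]{olshen1970}
Olshen, R. A., and Savage, L. J. (1970), ``A Generalized Unimodality,'' \emph{Journal of Applied Probability}, 7, 21--34.

\bibitem[Pisier(1986)]{pisier1986}
Pisier, G. (1986), ``Probabilistic Methods in the Geometry of Banach Spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, pp.\ 167--241.

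\bibitem[Pr\'ekopa(1973)]{prekopa1973}
Pr\'ekopa, A. (1973), ``On Logarithmic Concave Measures and Functions,'' \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.

\bibitem[Royen(2014)]{royen2014}
Royen, T. (2014), ``A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions,'' \emph{Far East Journal of Theoretical Statistics}, 48, 139--145.

\bibitem[R\"uschendorf and Uckelmann(2002)]{ruschendorf2002}
R\"uschendorf, L., and Uckelmann, L. (2002), ``Variance Minimization and Random Variables With Constant Sum,'' in \emph{Distributions With Given Marginals and Statistical Modelling}, Kluwer, pp.\ 211--222.

\bibitem[Zhang et~al.(2014)]{zhang2014}
Zhang, K., Brown, L. D., George, E., and Zhao, L. (2014), ``Uniform Correlation Mixture of Bivariate Normal Distributions and Hypercubically Contoured Densities That Are Marginally Normal,'' \emph{The American Statistician}, 68, 183--187; arXiv:1511.06190.

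\end{thebibliography}

\end{document}
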